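# When Fractionation Costs No Extra Tests: Average-Case Group Testing with Random Permutation Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

In mask-based group testing, $k$ reactive compounds must be found among $n$ by testing mixtures of fractions, each cut out by thresholds on physical properties. We analyze the case where a fixed number $d$ of properties order the compounds independently at random and every threshold may be used in either direction. A uniformly random reactive set of size $k=\lceil n^\theta\rceil$, $0<\theta<1$, must be recovered exactly, with small error probability, from noiseless non-adaptive tests. For $d\ge3$ and no mixing, there is a phase transition at $\theta=1/(d-1)$. Below it, the optimal number of tests is $\Theta((kn)^{1/d})$. Above it, the optimum is $\Theta(k\log n)$. If in addition $\theta\ge1/2$, an explicit design with an efficient decoder matches the *unconstrained* optimum, including its leading constant. For every $\theta$ and $\varepsilon>0$, a sufficiently large constant $d$ brings the number of tests within a factor $1+\varepsilon$ of that optimum, with exhaustive decoding. We also determine how mixing moves the transition.

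## 1 Introduction

A solution contains $n$ compounds, a few of which produce a response in an expensive assay. Group testing finds them by assaying sub-solutions, and it needs far fewer than $n$ assays when any sub-solution can be prepared. A chemist, however, can only fractionate by properties such as weight or polarity and then mix the fractions. We ask how many additional tests this restriction costs.

Formally, an unknown set $R$ of $k$ compounds is *reactive*. A test is a set of compounds, and it is positive exactly when it meets $R$. All $m$ tests are chosen in advance. We take $k=\lceil n^\theta\rceil$ for a fixed $\theta\in(0,1)$, and $R$ is a uniformly random $k$-set. With arbitrary tests, the number needed to recover $R$ with high probability (w.h.p.) is asymptotic to

$$m_{\inf}=\max\Big\{\frac{\theta}{\ln^22},\frac{1-\theta}{\ln2}\Big\}\,k\ln n$$

[7]. The simple *definite defectives* (DD) decoder succeeds on a random design [12] with asymptotically

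$$m_{\rm DD}=\frac{\max\{\theta,1-\theta\}}{\ln^22}\,k\ln n$$

tests. We have $m_{\rm DD}=m_{\inf}$ for $\theta\ge1/2$, and $m_{\rm DD}<1.45\,m_{\inf}$ always.

**Motivation.** Quint, Scott, Vinodchandran and Worley [16] modeled each fractionation by a *mask*, the set of compounds it retains. A test is a union of at most $s_\cup$ intersections, each of at most $s_\cap$ masks. Their analysis assumes that the masks have independent random entries. They observed that real masks are thresholds on a few orderings of the compounds, and their chemical data has only six. In their experiments with random reactive sets, thresholds on random permutations needed markedly more tests than unconstrained designs. They left the analysis of such masks as future work.

**The Permutation Mask Model.** A fixed number $d$ of properties order the compounds by independent uniform permutations, independent of $R$. A mask keeps the compounds on one side of a threshold in one ordering. Every threshold and both sides are available. This is the model of [16, Section 5.1.2], with the two-sided masks of [16, Section 5.2] and no limit on the number of thresholds.

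Equivalently, the compounds are $n$ independent uniform points of $[0,1)^d$. Given the permutations, the designer can produce such points by assigning sorted uniform values by rank. A *band* restricts one coordinate to an interval and uses two masks. A *box* is an intersection of bands, and an *$r$-box* uses at most $r$ of them. A test is a union of at most $s=s_\cup$ boxes. We assume $1\le s\le n$ and $s=n^{\sigma+o(1)}$, so bounded mixing has $\sigma=0$ and no mixing is $s=1$.

For fixed $\delta\in(0,1)$, let $m^*$ be the least number of such tests that allows exact recovery of $R$ with probability at least $1-\delta$. The tests may depend on the points, and the decoder knows the points and $k$. Probabilities are over both the points and $R$.

**Our Results.** For $d\ge3$, the cost of the constraint changes abruptly on the line $d(\theta+\sigma)=1+\theta$. Without mixing, this is $\theta=1/(d-1)$.

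1. If $d(\theta+\sigma)>1+\theta$, then $(1+\varepsilon)m_{\rm DD}$ tests made of 3-boxes suffice, with the DD decoder (Theorem 4.1). If also $\theta\ge1/2$, then $m^*=(1+o(1))m_{\inf}$. Thus for $\theta>1/2$, *three properties and no mixing are asymptotically as good as arbitrary tests*. The bound without mixing extends to correlated properties with a known continuous density (Corollary 4.1).

2. For every $\theta\in(0,1)$ and $\varepsilon>0$, if $d\ge d_0(\theta,\varepsilon)$, then $(1+\varepsilon)m_{\inf}$ tests suffice, each a single 2-box (Theorem 4.2). Here the decoder is exhaustive search, and our $d_0$ is very large.

3. If $d(\theta+\sigma)<1+\theta$, then $m^*=\Theta((kn)^{1/d}/s)$, which exceeds $m_{\inf}$ by a power of $n$ (Theorem 4.3).

Three further bounds show why the hypotheses are needed when mixing is bounded. Two properties lose a power of $n$ for $\theta<2/3$. One band per box loses a power of $n$ for all $d$ and $\theta$. The worst-case guarantee used in [16] requires $\Omega(n)$ tests.

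Section 2 reviews earlier work. Section 3 gives the designs and decoders, Section 4 analyzes them, and Section 5 lists what remains open.

## 2 Background and Related Work

Group testing goes back to Dorfman [8], and its average-case theory is surveyed in [2]. The DD decoder is due to Aldridge, Baldassini and Johnson [1]. Johnson, Aldridge and Scarlett [12] obtained the bound $m_{\rm DD}$ by placing each item in about the same number of random tests. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick proved that $m_{\inf}$ is achievable [6], and later that it is achievable efficiently and is optimal [7]. We use their converse.

**Theorem 2.1** ([7, Theorem 1.1]). *Fix $\theta\in(0,1)$ and $\varepsilon>0$. For large $n$, every non-adaptive design with at most $(1-\varepsilon)m_{\inf}$ tests, with any decoder, recovers a uniformly random set of size $\lceil n^\theta\rceil$ with probability less than $\varepsilon$.*

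The closest work on our constraint is that of Berendsohn and Kozma [3], who study points tested by axis-parallel boxes. They take $k$ constant, require success for every reactive set, and let the designer place the points. They show that polynomially many tests are necessary, and the exponent in their constructions tends to 1 as $k$ grows. We know of no earlier result in which box tests in fixed dimension match the unconstrained number of tests, even in order of magnitude. For tests constrained by well-connected graphs, results of this kind, up to constant or logarithmic factors, appear in [4, 18].

Several of our ingredients have precedents. Equal-volume boxes of many aspect ratios are classical in discrepancy theory [17]. Revealing an item a few digits at a time underlies the fast splitting schemes of [5, 15]. In Theorem 4.2, the split into small and large overlaps and the use of tests with a single reactive item follow [6], although the estimates there rely on a fully random design. Our close-pair lower bound resembles the argument of Har-Peled and Jones [11] for separating random points by lines. The count in Proposition 4.1(a) resembles the bounds of [10] for items that join few tests.

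We also use McDiarmid's inequality [13], Chernoff bounds for negatively associated variables [9], and the fact that a Poisson variable with integer mean $k$ is at least $k$ with probability at least $1/2$ [14].

## 3 Generation and Recovery Algorithms

Throughout, $\log$ is binary, $N=\log n$, and $n$ is sufficiently large.

Each design consists of $\Delta$ *layers*. A layer partitions the cube into $q$ tests of equal volume, so $m=\Delta q$. The layers cannot behave independently, because nearby points share many tests. We choose them so that each further shared test is sufficiently unlikely.

Fix positive integers $g$ and $L$, and put $L'=L+\lfloor\log s\rfloor$. For a point $x$, write $gx_1=\xi+x_1'$ with $\xi$ an integer and $x_1'\in[0,1)$. *Digit* $(i,t)$ is the $t$th binary digit of $x_i$, or of $x_1'$ if $i=1$. We call $t$ its *depth* and order digits lexicographically. For a uniform point, $\xi$ and all digits are independent and uniform.

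A *window* is a set of $L$ digits. It defines a layer with $q=g2^L$ tests, one for each joint value of $\xi$ and these digits.

**Definition 1.** Let $1^*=2$, $2^*=3$, and $i^*=1$ for $i\ge3$. Suppose $0\le a\le L$ and $1\le t\le L'-a$, with $t\ge L$ if $i=1$. Form the list

$$(i-1,1),\dots,(i-1,L'-t-a),\ (i,1),\dots,(i,t),$$

omitting the first part if $i=1$. The window $W(i,t,a)$ consists of the last $L-a$ digits of this list together with the *tag* $(i^*,1),\dots,(i^*,a)$. Its *position* is $(i,t)$.

The list and the tag together have at most $L'$ digits, and these form an initial segment in each coordinate. Fixing all of them and $\xi$ gives a 3-box. Hence each test of $W(i,t,a)$ is a union of at most $2^{L'-L}\le s$ 3-boxes. If $g=1$ and $a=0$, these are 2-boxes.

**Algorithm 1** (for $d\ge3$ and $d(\theta+\sigma)>1+\theta$).

1. Let $\mu=\max\{\theta,1-\theta\}$ and $b=(1+\varepsilon)\mu$, with $\varepsilon>0$ small enough that $b<1$. Fix $\eta>0$ with $\eta<\varepsilon\mu$ and $2\eta<d(\theta+\sigma)-1-\theta$. Put $\kappa=(1+2\eta)/b>1$.
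2. Put $L=\lfloor\log(k/N)\rfloor$, $g=\lceil k/(2^L\ln2)\rceil$, $p=\lceil N^{1/3}\rceil$ and $\Delta=\lceil bN\rceil$.
3. Let $I_1=[L,L'-p^2]$, which may be empty, and let $I_i=[2p^2,L'-p^2]$ for $2\le i\le d$. List in order all positions $(i,t)$ with $t\in I_i$ of the form $t=\min I_i+\lfloor\kappa r\rfloor$, $r=0,1,2,\dots$. Call the first $\Delta$ of them $(i_j,t_j)$.
4. Layer $j$ uses the window $W_j=W(i_j,t_j,a_j)$, where $a_j=p\cdot(j\bmod p)$.

Step 3 finds at least $(dL'-L-3dp^2)/\kappa$ positions, which exceeds $\Delta$ by the choice of $\eta$. Each move of the position introduces about $\kappa$ new digits. This alone would leave tests of neighboring layers overlapping in a constant fraction of their volume. The tag makes that fraction vanish.

**Algorithm 2** (for $d\ge2$, with parameters $\eta,\delta\in(0,1)$).

1. Put $g=1$, $\Delta_0=1+d\lceil5/\eta\rceil$ and $K_0=\Delta_0^{\Delta_0}$. Take the least $L$ with
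$$2^L\ge\max\{kn^\eta,\ 2(K_0kn/\delta)^{1/d}/s\}.$$
2. Walk along $(1,L),\dots,(1,L'),(2,1),\dots,(2,L'),\dots,(d,L')$ in steps of $\lfloor\eta N\rfloor$. Shorten steps as needed to stop at every $(i,L')$.
3. At each stop $(i,t)$, including the start, use the window $W(i,t,0)$.

Since $L'\le4N$, there are at most $\Delta_0$ layers.

**Algorithm 3** (for $d\ge2D$, with parameter $\varepsilon\in(0,1)$ and integer constants $Q,D$ chosen in Section 4.2).

1. Put $b=(1+\varepsilon)\max\{\theta,(1-\theta)\ln2\}$, $T=\lceil bN/D\rceil$ and $g=\lceil k/(Q^T\ln2)\rceil$.
2. For $1\le i\le D$, call coordinates $2i-1$ and $2i$ *plane $i$*. For $1\le t\le T$, layer $(i,t)$ is the uniform grid in plane $i$ with $gQ^{T-t}$ columns and $Q^t$ rows.

Here $\Delta=DT$ and $q=gQ^T$, and every test is a single 2-box.

**Algorithm 4** (recovery).

1. Discard every compound that lies in a negative test. Call the others *candidates*.
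2. Output each candidate that is the only candidate in some test.

This is DD. Every reactive compound is a candidate, so the output is always a subset of $R$. A non-reactive candidate is called *false*. The running time is linear in the number of compound–test incidences.

We use Algorithm 4 with Algorithm 1. With Algorithm 2 we stop after Step 1 and output all candidates, which is the recovery rule of [16]. With Algorithm 3 we search for a $k$-set that gives the observed outcomes.

## 4 Theoretical Analysis

We may regard the reactive compounds as $k$ independent uniform points and the others as $n-k$ further ones. For a family $F$ of sets, let $h_F$ be the number of its members that contain a uniform random point. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

The first lemma says that tests with small overlaps are hardly more likely to be all positive than independent tests would be.

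**Lemma 4.1.** *Let $F$ be a finite family of measurable subsets of a unit cube, each of volume at most $(\ln2)/k$. The probability that $k$ or fewer independent uniform points meet every member of $F$ is at most*

$$2^{1-|F|}\exp\big(k\,\mathbb E[2^{h_F};h_F\ge2]\big).$$

*Proof.* The event is increasing. So, at the cost of a factor 2, we may replace the points by a Poisson process of intensity $k$.

Condition on the points of the process that lie in at least two members of $F$. Let $U$ be the sum of $h_F$ over these points. At least $|F|-U$ members contain none of them. Each such member must receive a point in the part that it shares with no other member. These parts are disjoint, so they are hit independently, each with probability at most $1-e^{-\ln2}=1/2$.

The probability for the process is therefore at most $2^{-|F|}\mathbb E\,2^U$. Finally, $\mathbb E\,2^U=\exp(k\,\mathbb E[2^{h_F}-1;h_F\ge2])$. ∎

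### 4.1 Above the Transition

In this subsection the design is that of Algorithm 1. It has $q\ge k/\ln2$ and $q=(1+o(1))k/\ln2$.

**Lemma 4.2.** *There is a constant $C$ such that the following hold.*

*(a) $|W_j\cup W_{j'}|\ge L+p$ whenever $j<j'$.*

*(b) Every nonempty set $A$ of layers has a subset $A'$ with $|A'|\le C$ and*
$$\Big|\bigcup_{j\in A'}W_j\Big|\ge L+\kappa|A|-C.$$

*Proof.* Call a digit *deep* if its depth exceeds $p^2$. Tags have fewer than $p^2=o(L)$ digits, which gives two facts.

- (i) No deep digit of $W_j$ comes after $(i_j,t_j)$.
- (ii) $W_j$ contains every digit $(i_j,t)$ with $t_j-L/2<t\le t_j$.

(a) Suppose first that $i_j<i_{j'}$ or $t_{j'}-t_j\ge p$. The $p$ digits $(i_{j'},t)$ with $t_{j'}-p<t\le t_{j'}$ are deep and come after $(i_j,t_j)$. They lie in $W_{j'}\setminus W_j$ by (i) and (ii).

Otherwise $i_j=i_{j'}=i$ and $0<j'-j<p$, so $|a_j-a_{j'}|\ge p$. Both windows meet coordinate $i^*$ only in their tags. Hence one of them has $p$ digits that the other lacks.

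(b) Cut the intervals $I_i$ into pieces of length less than $L/2$. Since $L'=O(L)$, a bounded number of pieces suffices. Let $A'$ consist of the first and last member of $A$ in each piece that contains a position of $A$.

Suppose a piece of $I_i$ holds $u\ge1$ members of $A$, with extreme depths $t\le t'$. Then $t'-t\ge\kappa(u-1)-1$. By (ii), the digits $(i,t+1),\dots,(i,t')$ lie in the window of the last of these members. By (i), they do not lie in the first window of $A$. Different pieces give disjoint sets of digits. Adding them to the $L$ digits of the first window proves (b). ∎

**Lemma 4.3.** *Fix $J$. Uniformly over families $F$ with at most $J$ tests from each layer:*

*(a) $\Pr(h_F=u)\le N^{O(1)}q^{-1}2^{-\kappa u}$ for all $u\ge1$;*

*(b) $k$ or fewer independent uniform points meet every test of $F$ with probability at most $3\cdot2^{-|F|}$.*

*Proof.* A point with $h_F=u$ lies in tests of $F$ from $u$ different layers. By Lemma 4.2(b), it lies in an intersection of at most $C$ tests of $F$ that has volume at most $q^{-1}2^{C-\kappa u}$. There are at most $(J\Delta+1)^C$ such intersections, which proves (a).

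In the same way, Lemma 4.2(a) gives $\Pr(h_F\ge2)\le(J\Delta)^2q^{-1}2^{-p}$. Combining the two bounds,

$$k\,\mathbb E[2^{h_F};h_F\ge2]\le N^{O(1)}\sum_{u=2}^{\Delta}2^{u-\max\{\kappa u,p\}}\le N^{O(1)}2^{-(1-1/\kappa)p}=o(1).$$

Part (b) now follows from Lemma 4.1. ∎

**Theorem 4.1.** *Let $d\ge3$, $d(\theta+\sigma)>1+\theta$ and $\varepsilon>0$. There is a design with at most $(1+\varepsilon)m_{\rm DD}$ tests, each a union of at most $s$ 3-boxes, on which DD recovers $R$ with probability $1-n^{-\Omega(1)}$. Consequently $m^*=\Theta(k\log n)$, and $m^*=(1+o(1))m_{\inf}$ if $\theta\ge1/2$.*

The difficulty is that false candidates gather near reactive compounds, where they obstruct DD most. Each test that a compound $y$ shares with a reactive compound $x$ does harm twice: it helps $y$ become a candidate, and it helps hide $x$. The proof weighs both effects against the factor $2^{-\kappa}$ per shared test in Lemma 4.3(a).

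*Proof (of Theorem 4.1).* Algorithm 1 uses $\Delta q=(1+\varepsilon+o(1))m_{\rm DD}$ tests, which is enough because $\varepsilon$ is arbitrary. Put $\lambda=(\theta+\eta)/b\in(0,1)$ and $J=\lceil2/\eta\rceil$.

Fix a reactive compound $x$. Let $Y$ be the set of false candidates that share a test with $x$. DD misses $x$ only if every test containing $x$ also contains another reactive compound or a member of $Y$.

Consider distinct non-reactive compounds $y_1,\dots,y_j$, where $0\le j\le J$. Let $h_i$ be the number of layers in which $y_i$ shares its test with one of $x,y_1,\dots,y_{i-1}$. Let $F_1$ be the tests that contain some $y_i$ but not $x$. Let $F_2$ be the tests that contain $x$ but no $y_i$. Then

$$|F_1|=\sum_i(\Delta-h_i),\qquad |F_2|\ge\max\Big\{0,\Delta-\sum_ih_i\Big\}\ge\lambda\Big(\Delta-\sum_ih_i\Big).$$

If DD misses $x$, one of two cases occurs.

- If $|Y|<J$, list $Y$ as $y_1,\dots,y_j$. Then all $h_i\ge1$, and the reactive compounds other than $x$ meet every test of $F_1\cup F_2$.
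- If $|Y|\ge J$, take any $J$ members of $Y$. Then all $h_i\ge1$, and the reactive compounds other than $x$ meet every test of $F_1$.

For a fixed tuple, the other reactive compounds are independent of $x,y_1,\dots,y_j$. Lemma 4.3(b) and a union bound over tuples give

$$\Pr(\text{DD misses }x)\le3\cdot2^{-\lambda\Delta}\sum_{j=0}^{J-1}Z_j+3Z_J,\tag{4.1}$$

where

$$Z_j=n^j\,\mathbb E\prod_{i=1}^j2^{(1+\lambda)h_i-\Delta}\,\mathbf 1\{h_i\ge1\}.$$

Given $x,y_1,\dots,y_{i-1}$, the variable $h_i$ is distributed as $h_F$, where $F$ consists of the tests containing one of these points. Integrating out $y_j,\dots,y_1$ in turn with Lemma 4.3(a) gives $Z_j\le\gamma^j$, where

$$\gamma=N^{O(1)}\,\frac nq\,2^{-\Delta}\max\{1,\,2^{(1+\lambda-\kappa)\Delta}\}
=n^{o(1)}\max\{n^{1-\theta-b},\,n^{1-\theta+(\lambda-\kappa)b}\}.$$

We have $b>1-\theta+\eta$ and $(\lambda-\kappa)b=\theta-1-\eta$. Hence $\gamma\le n^{-\eta+o(1)}$.

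Since $2^{-\lambda\Delta}\le n^{-\theta-\eta}$, the right side of (4.1) is at most $O(n^{-\theta-\eta})+n^{-2+o(1)}$. A union bound over the $k$ choices of $x$ proves the first assertion. The statements about $m^*$ follow by applying Theorem 2.1 conditionally on the points and the design. ∎

Real properties are correlated, and the following extension allows this.

**Corollary 4.1.** *Let $d\ge3$, $\theta>1/(d-1)$ and $\varepsilon>0$. Suppose the compounds are independent samples from a fixed, known, continuous density $\varphi$ on $[0,1]^d$. Then $(1+\varepsilon)m_{\rm DD}$ tests, each a single box, suffice for DD to recover $R$ w.h.p.*

*Proof.* Partition the cube into a bounded number of subcubes $c$ whose weights $w_c=\operatorname{vol}(c)\sup_c\varphi$ sum to at most $1+\varepsilon$. Generate each compound by rejection sampling: choose $c$ with probability proportional to $w_c$, draw a uniform point $z\in c$, and accept it with probability $\varphi(z)/\sup_c\varphi$.

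By the law of large numbers, w.h.p. this uses at most $(1+\varepsilon)w_ck$ draws in $c$ for reactive compounds and at most $(1+\varepsilon)w_cn$ for the others. So the instance in $c$ is obtained by deleting compounds from a uniform instance of that size. Deleting compounds creates no candidates, so it preserves the success of DD.

Apply Theorem 4.1 with $s=1$ in each subcube of positive weight. Its proof uses only $k=\Theta(n^\theta)$. The total is at most $((1+\varepsilon)^3+o(1))m_{\rm DD}$ tests, and $\varepsilon$ is arbitrary. ∎

### 4.2 Approaching the Optimum for Every $\theta$

For $\theta<1/2$ we have $m_{\rm DD}>m_{\inf}$. We now show that Algorithm 3 closes this gap up to a factor $1+\varepsilon$. Fix $\varepsilon\in(0,1)$ and let $H$ denote binary entropy.

The first lemma measures the information that $Q$ tests carry about a $\beta$-fraction of the reactive compounds when the rest are known.

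**Lemma 4.4.** *Label $Q$ objects independently: "negative" with probability $1/2$, "critical" with probability $\pi=(2^\beta-1)/2$, and neither otherwise. Let $f$ and $u$ count the negative and critical objects, and put $\psi_Q(\beta)=\mathbb E\log\binom{f+u}{u}$. For all sufficiently large $Q$,*

$$\psi_Q(\beta)\ge(1-\varepsilon/4)\beta Q\qquad\text{for all }\beta\in(0,1].$$

*Proof.* Suppose $\beta\ge10^{-3}$, and put $w=2^\beta-1\in(0,1]$. By Stirling's formula and the law of large numbers, uniformly in $\beta$,

$$\psi_Q(\beta)/Q\to\tfrac12\big[(1+w)\log(1+w)-w\log w\big].$$

The limit is at least $\log(1+w)=\beta$, because $-w\ln w\ge w(1-w)\ge(1-w)\ln(1+w)$.

Suppose $\beta<10^{-3}$, so that $\beta/3\le\pi\le1/2000$. Using $\binom{f+u}{u}\ge(1+f/u)^u$ and conditioning on one object being critical,

$$\psi_Q(\beta)\ge\pi Q\;\mathbb E\log\Big(1+\frac{f'}{1+u'}\Big),$$

where $f'$ and $u'$ are the counts among $Q-1$ objects. For large $Q$, Chebyshev's and Markov's inequalities show that $f'\ge Q/4$ and $1+u'\le Q/64$ both hold with probability at least $3/4$. The logarithm then exceeds 4, so $\psi_Q(\beta)\ge3\pi Q\ge\beta Q$. ∎

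With $b$ as in Algorithm 3, choose constants in the following order.

1. Choose $\rho\in(0,1/2)$ with $b(1-2\rho-H(\rho))>\theta$. This is possible because $b>\theta$.
2. Choose $Q\ge12/\rho$ so that Lemma 4.4 holds and $b(\frac\rho2\log Q-1)\ge3$.
3. Put $\beta_0=2^{-4/\rho}/Q$.
4. Choose $D$ sufficiently large in terms of all of these.

In particular we take $D>(b\log Q)/\theta$. Then $Q^T=o(k)$, so $q\ge k/\ln2$ and $q=(1+o(1))k/\ln2$.

A *block* of layer $(i,t)$ is a cell of the grid in plane $i$ with $gQ^{T-t}$ columns and $Q^{t-1}$ rows. Each layer has $B=q/Q$ blocks of $Q$ tests.

For $S\subseteq R$, call a test *$S$-critical* if it is positive but misses $R\setminus S$. In a block $c$, let $u_c$ count the $S$-critical tests and $f_c$ the negative tests. Over the blocks of all layers, define

$$V(S)=\#\{c:u_c\ge1\},\qquad I(S)=\sum_c\log\binom{f_c+u_c}{u_c}.$$

**Lemma 4.5.** *W.h.p. every nonempty $S\subseteq R$, with $v=|S|$, satisfies:*

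*(a) $V(S)\ge\rho\Delta v/2$ if $v\le\beta_0k$;*

*(b) $I(S)\ge(1-\varepsilon/2)\Delta qv/k$ if $v>\beta_0k$.*

*Proof.* (a) We first show that w.h.p. each $x\in R$ is the only reactive compound in at least $\rho\Delta$ tests.

Fix $x$ and a family $F$ of tests containing $x$. Let $F_i$ be the part of $F$ in plane $i$. The tests containing $x$ in layers $(i,t)$ and $(i,t+r)$ intersect in volume $q^{-1}Q^{-r}$. Classifying a point by the first and last test of $F_i$ that contain it gives

$$\mathbb E[2^{h_{F_i}};h_{F_i}\ge2]\le\frac Tq\sum_{r\ge1}2^{r+1}Q^{-r}\le\frac{8T}{qQ}.$$

Apply Lemma 4.1 in each of the $D$ independent planes. The other reactive compounds meet all of $F$ with probability at most $2^{D-|F|}e^{8\Delta/Q}\le2^{D-|F|+\rho\Delta}$.

There are at most $2^{H(\rho)\Delta}$ choices of $F$ with $|F|\ge(1-\rho)\Delta$. So the claim fails for $x$ with probability at most $2^{D-(1-2\rho-H(\rho))\Delta}=o(1/k)$.

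Next we show that members of a small set seldom share blocks. Fix $t$, and fix $S$ with $v\le\beta_0k$. Put $y=v/B$, so that $y\le2^{-4/\rho}$. Reveal one at a time the $Dv$ blocks of the members of $S$ in layers $(1,t),\dots,(D,t)$. These choices are independent, and each repeats an earlier block with conditional probability at most $y$.

The probability that some $S$ of size $v$ has more than $\rho Dv/2$ repeats is therefore at most

$$\binom kv2^{Dv}y^{\rho Dv/2}\le\big(eQ\,y^{\rho D/4-1}\big)^v\le y^v$$

for large $D$. Here we used $k/v\le Q/y$ and $2^Dy^{\rho D/4}\le1$. Summing over $v$ and $t$ gives $O(T/B)=o(1)$.

When both properties hold, there are at least $\rho\Delta v$ pairs of a compound in $S$ and a layer in which its test is $S$-critical. Over all layers there are at most $\rho\Delta v/2$ repeats. These pairs therefore occupy at least $\rho\Delta v/2$ distinct blocks.

(b) Fix $t$, and fix $S$ with $\beta=v/k>\beta_0$. Let $I_t(S)$ be the contribution of layers $(1,t),\dots,(D,t)$ to $I(S)$.

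Consider the numbers of points of $S$ and of $R\setminus S$ in the $Q$ tests of one block. Their joint law is within total variation distance $o(1)$ of independent Poisson variables with means $\beta\ln2$ and $(1-\beta)\ln2$, uniformly in $\beta$. Under the Poisson law, the tests are negative or critical exactly as in Lemma 4.4. Each block contributes between 0 and $Q$, so

$$\mathbb E\,I_t(S)=DB\,(\psi_Q(\beta)+o(1))\ge(1-\varepsilon/3)\beta Dq.$$

Now $I_t(S)$ is a function of $Dk$ independent variables, namely the projections of the reactive compounds to the planes. Changing one of them affects at most two blocks, and so changes $I_t(S)$ by at most $2Q$. By McDiarmid's inequality and $q\ge k$,

$$\Pr\big(I_t(S)<(1-\varepsilon/2)\beta Dq\big)\le\exp\Big(-\frac{\varepsilon^2\beta_0^2Dk}{72Q^2}\Big)\le4^{-k}$$

for large $D$. Take a union bound over the at most $2^kT$ pairs $(S,t)$, and then sum the resulting inequalities over $t$. ∎

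**Theorem 4.2.** *For every $\theta\in(0,1)$ and $\varepsilon>0$ there is a $d_0$ with the following property. For $d\ge d_0$, there is a design with at most $(1+\varepsilon)m_{\inf}$ tests, each a single 2-box, such that w.h.p. $R$ is the only $k$-set consistent with the outcomes.*

*Proof.* Take $d_0=2D$. Algorithm 3 uses $(1+\varepsilon+o(1))m_{\inf}$ tests, which is enough because $\varepsilon$ is arbitrary. Condition on positions of the reactive compounds that satisfy Lemma 4.5.

Any other $k$-set has the form $(R\setminus S)\cup S'$, where $S\subseteq R$, the set $S'$ is disjoint from $R$, and $|S|=|S'|=v\ge1$. It is consistent exactly when $S'$ meets every $S$-critical test and no negative test. Let $P(S)$ be the probability of this for a fixed $S'$.

Reveal the tests of the points of $S'$ layer by layer, in lexicographic order. In each layer, reveal their blocks first. In layer $(i,t)$, a point's test within its block is determined by the $t$th base-$Q$ digit of its row coordinate. Nothing revealed so far depends on that digit. So the points choose tests independently and uniformly within their blocks. This yields two bounds.

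First, consider the $f_c+u_c$ negative or critical tests of a block $c$. By symmetry, each $u_c$-subset of them is equally likely to be exactly the subset met by $S'$. The block therefore meets its requirement with conditional probability at most $1/\binom{f_c+u_c}{u_c}$. Multiplying over blocks and layers,

$$P(S)\le2^{-I(S)}.\tag{4.2}$$

Second, suppose a block with $u_c\ge1$ receives $\ell_c$ points. It meets its requirement with conditional probability at most $\ell_c/Q\le2^{\ell_c}/Q$. In each layer the $\ell_c$ sum to at most $v$, so

$$P(S)\le2^{\Delta v}Q^{-V(S)}.\tag{4.3}$$

If $v\le\beta_0k$, then (4.3), Lemma 4.5(a) and the choice of $Q$ give $P(S)\le n^{-3v}$. There are at most $n^{2v}$ pairs $(S,S')$, so these values of $v$ contribute $O(1/n)$ in total.

If $v>\beta_0k$, note that $\Delta q/k\ge bN/\ln2\ge(1+\varepsilon)\log(n/k)$. By (4.2) and Lemma 4.5(b), $P(S)\le(n/k)^{-(1+\zeta)v}$, where $\zeta=(1-\varepsilon/2)(1+\varepsilon)-1>0$. The number of pairs is at most $2^k(en/v)^v=2^{O(k)}(n/k)^v$. These values of $v$ contribute at most $2^{O(k)}(n/k)^{-\zeta\beta_0k}=o(1)$. ∎

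### 4.3 Below the Transition

**Theorem 4.3.** *Fix $d\ge2$ and $\theta,\delta,\eta\in(0,1)$. Then:*

*(a) $m^*=O\big(kn^\eta+(kn)^{1/d}/s\big)$, using only 2-boxes;*

*(b) $m^*=\Omega\big(\min\{(kn)^{1/d},\,(n/\ln n)^{2/(d+1)}\}/s\big)$.*

*In particular, if $d\ge3$ and $d(\theta+\sigma)<1+\theta$, then $m^*=\Theta((kn)^{1/d}/s)$.*

On the line $d(\theta+\sigma)=1+\theta$, part (a) gives $m^*=kn^{o(1)}$. For $d=2$, bounded $s$ and $\theta<2/3$, part (b) gives $m^*\ge kn^{\Omega(1)}$.

*Proof (of Theorem 4.3).* (a) Use Algorithm 2, which has at most $\Delta_02^L$ tests, and let $W_1,W_2,\dots$ be its windows. Put $\Phi_1=W_1$. For $j>1$, let $\Phi_j$ be the digits of the walk after stop $j-1$, up to and including stop $j$. Then $\Phi_j\subseteq W_j$, and $\Phi_j$ misses all earlier windows. Also $|\Phi_j|\le\eta N$ for $j>1$, and $\sum_j|\Phi_j|=dL'$.

Suppose $y$ is a false candidate. In each layer, choose a reactive compound in the test of $y$. This partitions the layers into classes that belong to distinct reactive compounds. For a class $A$ with first layer $j_0$, the expected number of reactive compounds that share the test of $y$ throughout $A$ is

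$$k\,2^{-|\bigcup_{j\in A}W_j|}\le k2^{-L}\prod_{j\in A\setminus\{j_0\}}2^{-|\Phi_j|}.$$

If $j_0=1$, then $k2^{-L}=k2^{-|\Phi_1|}$. If $j_0>1$, then $k2^{-L}\le n^{-\eta}\le2^{-|\Phi_{j_0}|}$. Distinct compounds are independent, so each partition occurs with probability at most $k2^{-dL'}$.

There are at most $K_0$ partitions. Since $2^{L'}\ge2^Ls/2$, the expected number of false candidates is at most $K_0kn2^{-dL'}\le\delta$.

(b) Choose a constant $K$ with $e^{-K/9}<1-\delta$, and put

$$G=\Big\lfloor\min\big\{(kn/K)^{1/d},\,(n/\ln n)^{2/(d+1)}\big\}\Big\rfloor.$$

Divide the cube into $G^d$ equal cells. A *slab* consists of the $G^{d-1}$ cells with a given index in one coordinate. Call a cell *crowded* if it holds at least two compounds. Since $n/G^d\to0$, the expected number of crowded cells in a slab is

$$\nu=(1+o(1))\frac{n^2}{2G^{d+1}}=\Omega(\ln^2n).$$

The indicators of crowded cells are negatively associated [9]. By Chernoff's bound, w.h.p. each of the $dG$ slabs has between $\nu/2$ and $2\nu$ crowded cells. Fix such a point set.

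Consider any design with $ms\le G/(16d)$. Its boxes are described by at most $2dms\le G/8$ thresholds. Each threshold cuts the cells of at most one slab. So the number of uncut crowded cells is at least

$$G\nu/2-G\nu/4=G\nu/4\ge Kn/(9k).$$

From these cells choose $M=\lfloor Kn/(9k)\rfloor$ disjoint pairs of compounds. The two compounds in each pair lie in exactly the same tests.

Let $X$ count the pairs with exactly one reactive member. Swapping within these pairs partitions the possible sets $R$ into classes of size $2^X$ on which the outcomes are identical. Any decoder therefore succeeds with probability at most $\mathbb E\,2^{-X}$.

Writing $(a)_r$ for a falling factorial,

$$\mathbb E\,(X)_r=(M)_r\,2^r\,\frac{(k)_r(n-k)_r}{(n)_{2r}}\to(2K/9)^r.$$

So $X$ is asymptotically Poisson with mean $2K/9$, and $\mathbb E\,2^{-X}\to e^{-K/9}<1-\delta$. Hence $m^*s>G/(16d)$.

For the last assertion, the hypotheses give $\theta<1/(d-1)\le(d-1)/(d+1)$. This implies $(1+\theta)/d<2/(d+1)$, so the minimum in (b) is $(kn)^{1/d}$. For small $\eta$, the second term in (a) dominates. ∎

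The proof of (b) counts only thresholds. It therefore also shows that polynomially many distinct thresholds are unavoidable when $d$ is fixed.

Finally, we record two requirements that no fixed number of properties can meet cheaply. A design is *$k$-union-free* in the sense of [16] if, for each compound and any $k$ others, some test contains the first and none of the others.

**Proposition 4.1.** *Fix $d$, $\theta$ and $\delta$.*

*(a) If every box is a single band, recovery with probability $1-\delta$ requires $ms=\Omega(k(n/k)^{1/d})$.*

*(b) W.h.p. every $k$-union-free design has $ms\ge(1-o(1))n$.*

*Proof.* (a) The thresholds cut each axis into at most $M=2ms+1$ intervals. The outcomes are determined by the multiset of intervals that the reactive compounds occupy on each axis. So there are at most $\binom{M+k}{k}^d\le(e(1+M/k))^{dk}$ outcome vectors. This must be at least $(1-\delta)\binom nk\ge(1-\delta)(n/k)^k$, which gives the bound.

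(b) Call two compounds *neighbors* if the smallest box containing both contains no third compound. The volume of this box is a product of $d$ independent variables with densities at most 2. It is below $(2\ln n)/n$ with probability $O((\ln n)^d/n)$. Otherwise the box avoids the other compounds with probability $O(n^{-2})$. A compound thus has $O(\ln^dn)$ neighbors in expectation, and w.h.p. all but $o(n)$ compounds have at most $k$.

For each such compound $x$, some test contains $x$ and none of its neighbors. A box that contains $x$ and another compound always contains a neighbor of $x$: take the compound in it that spans the least volume with $x$. Hence one of the at most $ms$ boxes contains $x$ alone. ∎

## 5 Conclusions

For random orderings and a random reactive set, the cost of fractionation with $d\ge3$ properties is governed by the quantity $(kn)^{1/d}/s$. When it exceeds $k$ by a power of $n$, it is the optimal number of tests up to a constant factor. When it is smaller than $k$ by a power of $n$, the constraint asymptotically costs a factor of less than $1.45$, and nothing to first order if $\theta\ge1/2$. These statements are asymptotic and assume noiseless tests and exact thresholds. We have not evaluated the designs experimentally.

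Several questions remain. For $1/(d-1)<\theta<1/2$ and no mixing, we do not know the optimal leading constant for a fixed $d$. In particular, we do not know whether $d_0$ in Theorem 4.2 must grow as $\varepsilon\to0$, or whether that theorem holds with an efficient decoder. The case $d=2$ and the exact order on the critical line are only partly resolved. It would also be useful to treat the real-valued masks proposed in [16], in which a compound may be only partly retained by a fractionation.
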